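\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}

\title{A Short Complexity Proof for the Preconditioned Inexact Infeasible Quantum Interior Point Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum Interior Point Methods (QIPMs) compute Newton directions with quantum linear solvers, whose cost grows with the condition number. Wu, Yang, and Terlaky equipped an inexact infeasible QIPM with a preconditioner of Chai and Toh and bounded its worst-case complexity. We give a short proof of their bound. One matrix identity shows that their linear system is the normal equation system multiplied by the inverse of a matrix $P\succeq I$. Its conditioning and its block-encoding then follow in a few lines each. The argument also lowers the dependence on the accuracy from $\epsilon^{-6}$ to $\epsilon^{-4.5}$.
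\end{abstract}

\section{Introduction}

Linear Optimization (LO) problems can be solved in polynomial time by Interior Point Methods (IPMs) \cite{karmarkar}. Most of the work of an IPM goes into one Newton system per iteration. Inexact infeasible IPMs need only an approximate solution of this system, provided that its residual is small enough \cite{aljeiroudi,monteiro}.

Quantum IPMs (QIPMs), introduced by Kerenidis and Prakash \cite{kp}, solve the Newton system with a Quantum Linear System Algorithm (QLSA) and read out the solution with a Quantum Tomography Algorithm (QTA). Mohammadisiahroudi, Fakhimi, and Terlaky \cite{mft} developed an inexact infeasible QIPM (II-QIPM) for LO. Wu, Yang, and Terlaky \cite{wyt} combined it with the block preconditioner of Chai and Toh \cite{chaitoh}. In the notation of Section~\ref{sec:prelim}, their main result \cite[Theorem~1]{wyt} states that one iteration takes $\tO(Q_0)$ queries to quantum RAM (QRAM), where
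\begin{equation}\label{eq:Q0}
Q_0=\frac{n^{1.5}\bar\omega^{13}}{\epsilon^{6}}\,\kappa_A^5\|A\|_F^6\big(\|\hat A\|+\|\hat b\|\big),
\end{equation}
and that the whole method takes $\tO(n^2Q_0)$ queries and $\tO(n^3m)$ classical operations. Their proof uses five spectral lemmas, five auxiliary lemmas on singular values, and eleven lemmas on block-encodings. We know of no other proof. QIPMs with iterative refinement depend much more mildly on $\epsilon$ \cite{improvements,review}, but they are different algorithms and solve different linear systems.

In this work, we derive the theorem from a factorization of the preconditioned system (Lemma~\ref{lem:factor}). We use no lemma of \cite{wyt}. The results that we quote are the standard quantum subroutines and the iteration bound of \cite{mft}, on which \cite{wyt} also relies.

The factorization is an instance of the push-through form of the Sherman--Morrison--Woodbury identity \cite{henderson}. Correspondences between preconditioners for augmented systems and for normal equations were studied by Oliveira and Sorensen \cite{oliveira}. Tong et al.\ \cite{tong} block-encode a preconditioned matrix as the identity plus a product, as we do. Storing a rescaled copy of $A$ in every iteration comes from \cite{mft}. The algorithm, including the least-squares rescaling of the QTA output, is that of \cite{wyt}.

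\section{Preliminaries}\label{sec:prelim}

This section fixes the notation, recalls the IPM framework, and states the results that we quote.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\kappa(K)$ for the condition number of $K$, and $K^+$ for its pseudoinverse. The semidefinite order is $\preceq$, the all-one vector is $e$, and $X={\rm diag}(x)$, $S={\rm diag}(s)$. As is usual for QIPMs \cite{review}, $\tO(f)=\tO_{n,\bar\omega,1/\epsilon}(f)$ suppresses factors that are polylogarithmic in the subscripts and in $f$. As in \cite{wyt}, the parameters $\gamma_1,\gamma_2,\eta,\beta_1,\beta_2$ of the algorithm count as constants.

\subsection{The Inexact Infeasible Framework}

For $A\in\mathbb{R}^{m\times n}$ of rank $m$, consider the primal-dual pair
\[
\min\{c^Tx:\ Ax=b,\ x\ge0\},\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge 0\}.
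\]
We keep the hypotheses of \cite{wyt}.

\begin{assumption}\label{ass}
The data $A,b,c$ are integral, and both problems are strictly feasible. Moreover, $A=[A_B\ \ A_N]$, where $A_B$ is nonsingular and $\kappa(A_B)\le\kappa_A:=\kappa(A)$.
\end{assumption}

Let $\hat A=A_B^{-1}A$ and $\hat b=A_B^{-1}b$. Let $\sigma$ be the smallest singular value of $A$, and put $\rho=\|A\|_F/\sigma$. By integrality, $\|A\|\ge1$ and $A$ has at most $\|A\|_F^2$ nonzero entries. Also, $\hat A$ contains an identity block. Hence
\begin{equation}\label{eq:data}
\kappa_A\le\rho\le\kappa_A\|A\|_F,\qquad m\le\rho^2,\qquad m\le\|A\|_F^2,\qquad \|\hat A\|\ge1 .
\end{equation}

For a point $(x,y,s)$, let $\mu=x^Ts/n$, $r_p=b-Ax$, and $r_d=c-A^Ty-s$. Given $\epsilon\in(0,1)$, the point is \emph{$\epsilon$-approximate} if $\mu\le\epsilon$ and $\|(r_p,r_d)\|\le\epsilon$. All iterates lie in the neighborhood
\[
\mathcal N=\{(x,y,s):\ x,s\ge0,\ \ x_is_i\ge\gamma_1\mu\text{ for all }i,\ \ \|(r_p,r_d)\|\le\gamma_2\mu\},
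\]
where $0<\gamma_1<1\le\gamma_2$. Put $D=X^{-1}S$, $r_c=\beta_1\mu e-XSe$, and $r_{dc}=r_d-X^{-1}r_c$. The exact Newton step $\Delta y$ solves the normal equation system
\begin{equation}\label{eq:nes}\tag{NES}
M\Delta y=g,\qquad M=AD^{-1}A^T,\quad g=r_p+AD^{-1}r_{dc}.
\end{equation}
Let $D_B$ be the block of $D$ that corresponds to $A_B$. In \cite{mft,wyt}, an approximation $d$ of $\Delta y$ is accepted if its scaled residual $\hat r$ satisfies
\begin{equation}\label{eq:res}
\|\hat r\|\le\eta\sqrt{\mu/n},\qquad\text{where }\hat r=D_B^{1/2}A_B^{-1}(Md-g).
\end{equation}
It is then completed to a search direction $(\Delta x,d,\Delta s)$ by
\begin{equation}\label{eq:dir}
\Delta s=r_d-A^Td,\qquad \Delta x=S^{-1}(r_c-X\Delta s)-\begin{bmatrix}D_B^{-1/2}\hat r\\0\end{bmatrix}.
\end{equation}
Substitution gives $A\Delta x=r_p$, so a step of length $t$ multiplies $(r_p,r_d)$ by $1-t$.

Following \cite{mft}, let $\omega^*\ge1$ bound $\|(x^*,s^*)\|_\infty$ over all optimal solutions. Let $\omega^k=\|(x^k,s^k)\|_\infty$, and let $\bar\omega$ be the maximum of $\omega^k$ over all iterates, the starting point included. Algorithm~\ref{alg} is the method of \cite{wyt}. Its linear system is defined in Section~\ref{sec:factor}, and the tolerances of the quantum subroutines are discussed in Section~\ref{sec:main}.

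\begin{algorithm}[ht]
\caption{Preconditioned II-QIPM \cite{wyt}}\label{alg}
\begin{algorithmic}[1]
\State Fix $\epsilon,\gamma_1\in(0,1)$ and $0<\eta<\beta_1<\beta_2<1$.
\State Start from $(x,y,s)=(\omega^*e,0,\omega^*e)$ and set $\gamma_2=\max\{1,\|(r_p,r_d)\|/\mu\}$.
\While{$(x,y,s)$ is not $\epsilon$-approximate}
\State Build and solve \eqref{eq:rpras} by QLSA+QTA, obtaining a unit vector $\tilde y$.
\State Let $d$ be the real multiple of $\tilde y$ that minimizes $\|\hat r\|$, and compute \eqref{eq:dir}.\label{line:scale}
\State Find the largest $\bar t\le1$ such that every step of length $t\in[0,\bar t]$ along $(\Delta x,d,\Delta s)$
\Statex \hspace{3em} stays in $\mathcal N$ and multiplies $\mu$ by at most $1-t(1-\beta_2)$.
\State Take the step of length $\bar t$. If $\|(x,s)\|_\infty>\omega^*$, stop and report infeasibility.\label{line:exit}
\EndWhile
\end{algorithmic}
\end{algorithm}

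The convergence analysis depends on the linear solver only through \eqref{eq:res}.

\begin{fact}[{\cite[Theorem~4.1]{mft}; see also \cite{aljeiroudi,monteiro}}]\label{fact:outer}
Suppose that \eqref{eq:res} holds in every iteration. Then Algorithm~\ref{alg} ends after $\cO(n^2\log(\omega^*/\epsilon))$ iterations. Unless it stops in line~\ref{line:exit}, its last iterate is $\epsilon$-approximate.
\end{fact}

\subsection{Quantum Subroutines}

An \emph{$(\alpha,T)$-encoding} of a matrix $K$ is a unitary circuit that has $K/\alpha$ as its top-left block and makes at most $T\ge1$ queries to QRAM. In the constructions below, an inverse-polynomial encoding error or failure probability costs only a polylogarithmic factor. As in \cite{wyt}, we therefore omit these two parameters, and all statements about quantum algorithms hold with high probability.

\begin{fact}[{\cite[Lemmas~50, 52, 53 and Theorem~41]{gslw}, \cite[Theorem~1]{cgj}}]\label{fact:be}\leavevmode
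\begin{enumerate}
\item[(a)] A matrix $K$ with $N$ entries can be stored in QRAM with $\tO(N)$ classical operations. It then has a $(\|K\|_F,\tO(1))$-encoding.
\item[(b)] Let $K_i$ have an $(\alpha_i,T_i)$-encoding for $i=1,2$. Then $K_1^T$, $K_1K_2$, and $K_1\pm K_2$ have encodings with parameters $(\alpha_1,T_1)$, $(\alpha_1\alpha_2,T_1+T_2)$, and $(\alpha_1+\alpha_2,T_1+T_2)$, respectively.
\item[(c)] If $K$ has an $(\alpha,T)$-encoding and its nonzero singular values are at least $1$, then $K^+$ has an $(\cO(1),\tO(\alpha T))$-encoding.
\end{enumerate}
\end{fact}

\begin{fact}[{QLSA \cite[Theorem~30]{cgj} and QTA \cite[Proposition~22]{acgn}}]\label{fact:solve}
Let $K\in\mathbb{R}^{m\times m}$ have an $(\alpha,T)$-encoding, and let $\|K^{-1}\|\le\lambda$. Let $w\neq0$ be stored in QRAM, let $z=K^{-1}w$, and let $\delta\in(0,1)$. With $\tO(m\alpha\lambda T/\delta)$ queries, one obtains a classical unit vector, some real multiple of which lies within distance $\delta\|z\|$ of $z$.
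\end{fact}

Here the QLSA, applied to the Hermitian dilation of $K/\alpha$, prepares the state $z/\|z\|$ with $\tO(\alpha\lambda T)$ queries. The QTA calls it $\tO(m/\delta)$ times.

\section{Analysis of the Preconditioned Method}

We first factor the preconditioned system. We then bound its condition number, block-encode it, and add up the costs.

Fix an iterate $(x,y,s)=(x^k,y^k,s^k)\in\mathcal N$ that is not $\epsilon$-approximate, and put
\[
\omega=\max\{\omega^*,\omega^k\}\le\bar\omega,\qquad \tau=\frac{\omega^2}{\gamma_1\mu}\ \ge\ \max\Big\{1,\frac1\mu\Big\}.
\]

\subsection{Chai \& Toh's Preconditioner in Closed Form}\label{sec:factor}

We recall the system of \cite[Section~3.1]{wyt}. Index $i$ belongs to part~1 if $x_i^2\ge((1-\gamma_1)n+\gamma_1)\mu$, and to part~2 otherwise. Either part may be empty. Subscripts $1$ and $2$ denote the corresponding blocks of $A$, $D$, and $r_{dc}$. Define
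\begin{align*}
F_1&=I+D_1, & \Theta&={\rm diag}(F_1^{-1},D_2^{-1}), & H&=A\Theta A^T, & h&=r_p+A\Theta r_{dc},\\
B&=A_1F_1^{-1/2}, & \hat h&=\gamma_1\sigma^2/(\omega^k)^2, & \hat Z&=D_1+B^TB/\hat h, & G&=B\hat Z^{-1}B^T/\hat h.
\end{align*}
The first block row of the preconditioned reduced augmented system is
\begin{equation}\label{eq:rpras}\tag{RP-RAS}
Y\Delta y=\xi,
\end{equation}
where
\[
Y=G+(I-G)H/\hat h,\qquad \xi=\big((I-G)h+B\hat Z^{-1}F_1^{-1/2}(r_{dc})_1\big)/\hat h .
\]
In \cite{wyt} both sides are also divided by $\|Y\|$. This changes neither the encoding circuit nor the quantum states, so we omit it.

\begin{lemma}\label{lem:factor}
Let $W=BD_1^{-1}B^T$ and $P=I+W/\hat h$. Then
\[
I-G=P^{-1},\qquad W+H=M,\qquad Y=P^{-1}M/\hat h,\qquad \xi=P^{-1}g/\hat h .
\]
\end{lemma}

\begin{proof}
We have $PB=B+BD_1^{-1}B^TB/\hat h=BD_1^{-1}\hat Z$, that is,
\[
B\hat Z^{-1}=P^{-1}BD_1^{-1}.
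\]
Thus $G=P^{-1}W/\hat h=I-P^{-1}$, and
\[
\hat hPY=W+H,\qquad \hat hP\xi=h+A_1F_1^{-1}D_1^{-1}(r_{dc})_1 .
\]
Since $W=A_1F_1^{-1}D_1^{-1}A_1^T$ and $F_1^{-1}+F_1^{-1}D_1^{-1}=D_1^{-1}$, the right-hand sides equal $M$ and $g$.
\end{proof}

\subsection{Condition Number and Norm Bounds}

Both $s_i/x_i=s_i^2/(x_is_i)$ and $x_i/s_i=x_i^2/(x_is_i)$ are at most $(\omega^k)^2/(\gamma_1\mu)\le\tau$. In part~2 we have $x_i^2<n\mu$, so $x_i/s_i\le n/\gamma_1$. Consequently,
\begin{equation}\label{eq:basic}
\|D^{\pm1}\|\le\tau,\quad \|\Theta\|\le\frac n{\gamma_1},\quad \frac1{\hat h}\le\frac{\omega^2}{\gamma_1\sigma^2},\quad \|M\|\le\tau\|A\|^2,\quad \|M^{-1}\|\le\frac1{\mu\hat h}\le\frac{\tau}{\sigma^2}.
\end{equation}

\begin{lemma}\label{lem:inv}
$\|Y^{-1}\|\le2\kappa_A\tau$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:factor},
\[
Y^{-1}=M^{-1}(\hat hI+W)=\hat hM^{-1}+M^{-1/2}\big(M^{-1/2}WM^{-1/2}\big)M^{1/2}.
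\]
Since $0\preceq W\preceq M$, we have $\|M^{-1/2}WM^{-1/2}\|\le1$. Now \eqref{eq:basic} gives $\|Y^{-1}\|\le1/\mu+\sqrt{\kappa(M)}\le\tau+\kappa_A\tau$.
\end{proof}

Because $P\succeq I$, we also have $\|Y\|\le1+\|H\|/\hat h=\cO(n\kappa_A^2\omega^2)$. Hence $\kappa(Y)=\cO(n\kappa_A^3\omega^4/\mu)$, which is the linear dependence on $1/\mu$ stated in \cite{wyt}. Next we bound the solution and the right-hand side.

\begin{lemma}\label{lem:rhs}
Let $U=2\gamma_2\omega^2\|A\|_F/\gamma_1$. Then $\|\Delta y\|\le\tau U/\sigma$ and $\|\xi\|\le\kappa_A\omega^2U/(\gamma_1\sigma)$.
\end{lemma}

\begin{proof}
Let $x^*$ be optimal. Expanding $g$ and using $b=Ax^*$ gives
\[
g=Au,\qquad u=x^*-\beta_1\mu S^{-1}e+D^{-1}r_d .
\]
Both $x_i^*$ and $\beta_1\mu/s_i\le x_i/\gamma_1$ lie in $[0,\omega/\gamma_1]$, and $\|D^{-1}r_d\|\le\tau\gamma_2\mu=\gamma_2\omega^2/\gamma_1$. Hence $\|u\|_\infty\le2\gamma_2\omega^2/\gamma_1$. Replace $u_i$ by $0$ whenever column $i$ of $A$ is zero. This preserves $g=Au$ and leaves at most $\|A\|_F^2$ nonzero entries, so $\|u\|\le U$.

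Let $E=AD^{-1/2}$. Since $EE^T=M$, we have $\|M^{-1}E\|=\|M^{-1}\|^{1/2}\le\sqrt\tau/\sigma$. Therefore $\|\Delta y\|=\|M^{-1}ED^{1/2}u\|\le\tau U/\sigma$. Finally, $P\succeq I$ gives $\|\xi\|\le\|g\|/\hat h\le\|A\|U/\hat h$, and \eqref{eq:basic} yields the second bound.
\end{proof}

\subsection{Block-encoding of \eqref{eq:rpras}}

By Lemma~\ref{lem:factor}, the only matrix to be inverted is $P$. It is the Gram matrix of a factor that we can write down explicitly.

\begin{lemma}\label{lem:be}
After $\tO(mn)$ classical operations, $P$ has an $(\cO(\rho^2\omega^2\tau),\tO(1))$-encoding, and $Y$ has an $(\cO(n\rho^2\omega^2),\tO(\rho\omega\sqrt\tau))$-encoding.
\end{lemma}

\begin{proof}
Compute and store
\[
J=\begin{bmatrix}I&\hat h^{-1/2}BD_1^{-1/2}\end{bmatrix},\qquad C=\hat h^{-1/2}A\Theta^{1/2}.
\]
This only requires rescaling the columns of $A$. By \eqref{eq:data} and \eqref{eq:basic},
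\[
\|J\|_F^2\le m+\frac{\tau\|A\|_F^2}{\hat h}=\cO(\rho^2\omega^2\tau),\qquad \|C\|_F^2\le\frac{n\|A\|_F^2}{\gamma_1\hat h}=\cO(n\rho^2\omega^2).
\]
As $P=JJ^T$, Fact~\ref{fact:be}(a,b) gives the first claim. As $JJ^T\succeq I$, Fact~\ref{fact:be}(b,c) gives an $(\cO(1),\tO(\rho\omega\sqrt\tau))$-encoding of $P^{-1}=(J^+)^TJ^+$. The second claim follows from Fact~\ref{fact:be}(b) and $Y=I-P^{-1}+P^{-1}CC^T$.
\end{proof}

\subsection{Worst-case Complexity}\label{sec:main}

We can now prove the main theorem. The quantity $Q$ below is at most the quantity $Q_0$ in \eqref{eq:Q0}, so the bounds of \cite[Theorem~1]{wyt} follow.

\begin{theorem}\label{thm:main}
Let
\[
Q=\frac{n^{1.5}\bar\omega^{13}}{\epsilon^{4.5}}\,\kappa_A^5\|A\|_F^6\|\hat A\|.
\]
In iteration $k$ of Algorithm~\ref{alg}, the QLSA of \cite{cgj} and the QTA of \cite{acgn} need $\tO(Q)$ queries to QRAM to build \eqref{eq:rpras} and solve it with $\|\hat r^k\|\le\eta\sqrt{\mu^k/n}$. Running Algorithm~\ref{alg} to accuracy $\epsilon$ takes $\tO(n^2Q)$ queries and $\tO(n^3m)$ classical arithmetic operations.
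\end{theorem}

\begin{proof}
If $g=0$, take $d=0$. Otherwise, choose the tolerances
\[
\delta=\frac{\eta\sqrt{\mu/n}}{3\tau^{5/2}\kappa_A\|\hat A\|U},\qquad \delta'=\frac{\gamma_1\delta}{2\kappa_A^2\omega^2}.
\]
Both are less than $1$, because $\sqrt\mu\le\omega\le U$. We use Fact~\ref{fact:solve} twice.

\emph{Building the system.} Lemma~\ref{lem:be} encodes $Y$. The right-hand side $\xi$ is proportional to $P^{-1}g$, so we apply Fact~\ref{fact:solve} to $P$ and $g$ with tolerance $\delta'$ and store the output in QRAM. Some multiple $\tilde\xi$ of this output satisfies $\|\tilde\xi-\xi\|\le\delta'\|\xi\|$. Put $z=Y^{-1}\tilde\xi$. Lemmas~\ref{lem:inv} and~\ref{lem:rhs} give
\[
\|z-\Delta y\|\le2\kappa_A\tau\cdot\delta'\cdot\frac{\kappa_A\omega^2U}{\gamma_1\sigma}=\frac{\delta\tau U}{\sigma},\qquad\text{and hence}\qquad\|z\|\le\frac{2\tau U}\sigma .
\]

\emph{Solving the system.} Apply Fact~\ref{fact:solve} to $Y$ and the stored vector with tolerance $\delta$, and call the output $\tilde y$. Some multiple $d'$ of $\tilde y$ satisfies $\|d'-z\|\le\delta\|z\|$, and so $\|d'-\Delta y\|\le3\delta\tau U/\sigma$. The scaled residual of $d'$ is $D_B^{1/2}\hat AD^{-1}A^T(d'-\Delta y)$. Line~\ref{line:scale} selects the multiple of $\tilde y$ with the smallest scaled residual. Therefore
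\[
\|\hat r\|\le\tau^{3/2}\|\hat A\|\|A\|\cdot\frac{3\delta\tau U}{\sigma}=\eta\sqrt{\mu/n}.
\]

\emph{Queries.} We have $\mu>\epsilon/\gamma_2$, since otherwise the iterate would be $\epsilon$-approximate. Thus $\tau=\cO(\bar\omega^2/\epsilon)$. Together with $U/\sqrt\mu=\cO(\omega\sqrt\tau\|A\|_F)$ and $m\le\|A\|_F^2$, this gives
\begin{equation}\label{eq:qta}
\frac m\delta=\cO\Big(\frac{\sqrt n\,\bar\omega^7}{\epsilon^3}\,\kappa_A\|A\|_F^3\|\hat A\|\Big).
\end{equation}
By Lemma~\ref{lem:be}, the bound $\|P^{-1}\|\le1$, and Lemma~\ref{lem:inv}, the two calls cost
\[
\tO\Big(\frac m\delta\cdot\kappa_A^2\omega^2\cdot\rho^2\omega^2\tau\Big)
\qquad\text{and}\qquad
\tO\Big(\frac m\delta\cdot n\rho^2\omega^2\cdot\kappa_A\tau\cdot\rho\omega\sqrt\tau\Big)
\]
queries. Since $\rho\le\kappa_A\|A\|_F$ and $\epsilon<1$, each of these is
\[
\tO\Big(\frac m\delta\cdot\frac{n\bar\omega^6}{\epsilon^{1.5}}\,\kappa_A^4\|A\|_F^3\Big),
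\]
which is $\tO(Q)$ by \eqref{eq:qta}.

\emph{Total cost.} The quantities $A_B^{-1}$, $\sigma$, $\|A\|$, and $\|\hat A\|$ are computed once, with $\tO(m^2n)$ operations. An iteration stores $J$, $C$, and two vectors, and forms a constant number of matrix-vector products. Its line search solves $\cO(n)$ inequalities of degree at most two in $t$. It therefore takes $\tO(mn)$ classical operations. Since \eqref{eq:res} holds in every iteration, Fact~\ref{fact:outer} bounds the number of iterations by $\tO(n^2)$, and both totals follow.
\end{proof}

This count includes three costs that the proof in \cite{wyt} leaves out. First, the partition rule bounds $\|D_2^{-1}\|$ by $\cO(n)$, whereas $\cO(1)$ is used there. Second, a block-encoding of an inverse needs a normalization at least as large as the norm of that inverse, whereas $2/\|\hat Z\|$ is used there for $\hat Z^{-1}$. Third, $\xi$ itself involves an inverse and must be computed before it can be stored.

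\begin{remark}
The tolerances serve only to guarantee \eqref{eq:res}, and ours differ from the one in \cite[Eq.~(7)]{wyt}, which is
\[
\epsilon_q=\frac{\eta\sqrt{\mu/n}}{\kappa(L)\|v\|},\qquad L=D_B^{1/2}A_B^{-1}M,\quad v=L\Delta y .
\]
The solution of \eqref{eq:rpras} can also be read out to this tolerance with $\tO(Q_0)$ queries. For this, cancel the common factor $P^{-1}/\hat h$ found in Lemma~\ref{lem:factor} and apply Fact~\ref{fact:solve} to $M$ and $g$. The QLSA then prepares the same state $\Delta y/\|\Delta y\|$, and $\|\hat r\|\le\|L\|\epsilon_q\|L^{-1}v\|\le\eta\sqrt{\mu/n}$.

To count the queries, take $E$ and $u$ from the proof of Lemma~\ref{lem:rhs}. The matrix $M=EE^T$ has an encoding with $\alpha=\|E\|_F^2\le\tau\|A\|_F^2$ and $T=\tO(1)$. Assumption~\ref{ass} and \eqref{eq:basic} give $\|M^{-1}\|\le\tau/\sigma^2$, as well as
\[
\kappa(L)\le\tau\cdot\kappa_A\cdot\kappa_A^2\tau^2,\qquad \|v\|=\|D_B^{1/2}\hat Au\|\le\sqrt\tau\|\hat A\|U .
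\]
Using $m\le n$, the number of queries is
\[
\tO\big(m\cdot\rho^2\tau^2\cdot\sqrt n\,\kappa_A^3\tau^4\omega\|A\|_F\|\hat A\|\big)=\tO\Big(\frac{n^{1.5}\bar\omega^{13}}{\epsilon^6}\,\kappa_A^5\|A\|_F^3\|\hat A\|\Big)=\tO(Q_0).
\]
This is the only place where we use $\kappa(A_B)\le\kappa_A$.
\end{remark}

\section{Conclusion}

The linear system of the preconditioned II-QIPM is the normal equation system multiplied by $P^{-1}/\hat h$. The inequality $W\preceq M$ controls the inverse of its coefficient matrix, and the factorization $P=JJ^T\succeq I$ provides its block-encoding. These two observations replace the singular value analysis and the chain of block-encodings in \cite{wyt}. They give the same complexity bounds, with $\epsilon^{-4.5}$ in place of $\epsilon^{-6}$ and without the term $\|\hat b\|$. We have not tried to optimize the exponents.

\end{document}
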